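# Homology of canyon landscapes via zero-energy complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares loss of $\alpha N$ Gaussian polynomial equations on the sphere in $\mathbb R^N$ has, for $\alpha<1$, a complexity that persists down to zero energy. We prove that this residual complexity measures the homology of the solution manifold. For every polynomial covariance without constant or linear term, every $0<\alpha<1$ and every target, it is the exponential growth rate of the mean total Betti number. As the target grows, the mean homology lies first in the middle degree, then in two dual degrees, and finally at the extremes, where connected components attain the full rate. Both transitions are explicit, and the second lies strictly beyond the shattering transition inferred from the Euler characteristic. The same description holds for typical samples at zero target. For covariances $F(q^P)$ with $F$ fixed and $P$ large, it holds for typical samples at every target below the satisfiability threshold, which is thereby determined. At zero target we also prove, at every load, that the total complexity predicted by minimal supersymmetry breaking is the typical one.

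## 1 Introduction

Counts of stationary points carry information about shape because of Morse theory. Its inequalities go one way: homology forces stationary points, but there can be many more stationary points than homology classes. We show that in a standard family of overparameterized landscapes the two counts agree at exponential order.

The landscapes are the least squares losses

$$H(x)=\frac12\sum_{\mu=1}^M\big(V^\mu(x)-V_0\big)^2,\qquad x\in S^{N-1},$$

where the $V^\mu$ are independent isotropic Gaussian polynomials and $V_0$ is a target. They serve as models of encryption, confluent tissues and nonconvex optimization [3–5]. When the load $\alpha=M/N$ is below one, the floor of the canyon $\mathcal M=\{H=0\}$ is either empty or a manifold of dimension $d=N-1-M$.

Using an ansatz of minimal supersymmetry breaking, Kent-Dobias [1] computed the annealed complexity of $H$ and found that it can remain positive as the energy density goes to zero. Since the points of $\mathcal M$ are not isolated, it is not evident what this limit says about $\mathcal M$. It is also not evident that it describes typical samples.

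What can be learned about the topology of $\mathcal M$? There are three established tools.

The first is the Euler characteristic, whose mean can be computed [2, 6]. In Ref. [2] it was used to propose a topological phase diagram. That diagram includes a shattering transition, beyond which components should outnumber holes. An alternating sum can hide almost all of its terms, however, and we will see that this happens here.

The second bounds Betti numbers from above by Morse theory and from below by the barrier method of Nazarov and Sodin [7]. At fixed dimension and large degree this gives the right power of the degree [8–10], and limiting constants can be shown to exist [11]. The explicit upper and lower constants are very far apart in high dimension. Betti numbers in high dimension have been studied for a fixed number of quadrics [12].

The third is the second moment method. It gives the typical number of critical points of pure spherical spin glasses [13, 14] and of pure bipartite models at low energy [15]. It also gives the typical volume of the zero set of a homogeneous system [16]. None of these results bounds the homology of $\mathcal M$ from below.

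Here, we determine the exponential order of the total Betti number of $\mathcal M$, and the degrees that carry it, when $M$ is proportional to $N$. To our knowledge neither was known. There are two main ideas.

- A nearly singular point of $\mathcal M$ that is also close to a birth–death degeneracy carries a tiny handle. Requiring the degeneracy costs only a subexponential factor, so the Morse bound is sharp.
- Weighting each such point by its inverse Jacobian turns the count into an occupation density [17]. The determinants then disappear from the second moment, which can be evaluated up to a factor $1+o(1)$.

Section 2 states the results, proves the annealed theorem, and reduces the typical one to an inequality in two overlaps. Section 3 verifies this inequality in several families of models and treats the total complexity. Section 4 lists what remains open. The standard facts we use are stated in Appendix A.

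## 2 Homology and stationary point counts

### 2.1 The model and the results

Throughout, $f(q)=\sum_{p\ge2}c_pq^p$ is a fixed polynomial with $c_p\ge0$ and $f(1)=1$. The $V^\mu$ are independent centered Gaussian polynomials on $\mathbb R^N$ with $\mathbb E\,V^\mu(x)V^\mu(x')=f(x\cdot x')$. The sphere has radius one, $M=\lfloor\alpha N\rfloor$, and $V_0\ge0$. Put

$$f_1=f'(1),\qquad f_2=f''(1),\qquad \tau^2=f_1+f_2-f_1^2,\qquad \delta=1-\alpha,\qquad v=\sqrt\alpha\,V_0 .$$

Then $f_2\ge f_1\ge2$, and $\tau^2$ is the variance of the degree under the weights $c_p$.

We write $b_k$ for the Betti numbers of $\mathcal M$ over any fixed field, and $b=\sum_kb_k$. Let $\mathcal N_E$ count the stationary points with $0<H\le NE$, and let $\mathcal N$ count all those with $H>0$. The abbreviation whp means with probability tending to one. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

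Let $\sigma$ be the semicircle law on $[-2,2]$, and let

$$\Lambda(t)=\frac12+\int\log|t-\lambda|\,\sigma(d\lambda)=\frac{t^2}4-\frac12\int_2^{\max(2,|t|)}\sqrt{\lambda^2-4}\,d\lambda .$$

For $0<\alpha<1$, $|m|<1$ and $z\in\mathbb R$, define the action

$$\mathcal S_v(m,z)=\Sigma_*-\frac{v^2+z^2}2+\frac\alpha2\log(1-m^2)+\delta\Lambda(t),\qquad t=\frac{f_1vm+\tau z}{\sqrt{\delta f_2}},\tag{1}$$

where

$$\Sigma_*=\frac\alpha2\log\frac{f_1}\alpha+\frac\delta2\log\frac{f_2}{\delta f_1}.$$

Set $\Sigma_0=\max_{m,z}\mathcal S_v(m,z)$. Two targets are special:

$$V_{\rm sp}^2=1+\frac{f_2-f_1}{f_1^2},\qquad V_{\rm th}^2=V_{\rm sp}^2+\frac{\delta f_1^2}{\alpha f_2}V_{\rm sp}^4 .$$

We show in Section 2.2 that

$$\Sigma_0=\Sigma_*-\frac\alpha2V_0^2+\begin{cases}0&V_0\le V_{\rm sp},\\[2pt] \dfrac\alpha2\Big(\dfrac{V_0^2}{V_{\rm sp}^2}-1-\log\dfrac{V_0^2}{V_{\rm sp}^2}\Big)&V_{\rm sp}\le V_0\le V_{\rm th}.\end{cases}\tag{2}$$

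We also show that $\Sigma_0$ decreases strictly from $\Sigma_*>0$ to $-\infty$ as $V_0$ grows. Call its zero $V_{\rm sat}$. Finally, put

$$t_*=2\sqrt{\frac{\max(V_0^2-V_{\rm sp}^2,0)}{V_{\rm th}^2-V_{\rm sp}^2}},\qquad \iota=\sigma\big([t_*,\infty)\big).$$

Thus $\iota=\frac12$ up to $V_{\rm sp}$. It then decreases, and it vanishes from $V_{\rm th}$ on.

**Theorem 1 (mean homology).** *Let $0<\alpha<1$ and $V_0\ge0$.*

1. *We have*
$$\lim_{N\to\infty}\frac1N\log\mathbb E\,b=\lim_{E\downarrow0}\limsup_{N\to\infty}\frac1N\log\mathbb E\,\mathcal N_E=\Sigma_0,$$
*and the same holds with $\liminf$ in place of $\limsup$.*
2. *For every $\varepsilon>0$ there is $c>0$ with the following property. For large $N$, the sum of $\mathbb E\,b_k$ over all $k$ with $k/d$ farther than $\varepsilon$ from $\{\iota,1-\iota\}$ is at most $e^{N(\Sigma_0-c)}$.*
3. *If $V_0\ge V_{\rm th}$, then $\frac1N\log\mathbb E\,b_0\to\Sigma_0$.*

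**Theorem 2 (typical homology).** *Let $0<\alpha<1$, and assume one of the following.*

- *(a) $V_0=0$.*
- *(b) $c_2=0$ and $V_0\le\frac12$.*
- *(c) $V_0<V_{\rm sat}$ and $f(q)=F(q^P)$. Here $F$ is any polynomial with nonnegative coefficients, $F(0)=0$ and $F(1)=1$, and $P\ge P_0(F)$.*

*Then $\frac1N\log b\to\Sigma_0$ in probability. The degrees in Theorem 1(2) whp carry an exponentially small fraction of $b$. For every $\varepsilon>0$ and all small enough $E>0$, whp $|\frac1N\log\mathcal N_E-\Sigma_0|\le\varepsilon$.*

*In case (c) we have $V_{\rm th}<V_{\rm sat}$, and $\frac1N\log b_0\to\Sigma_0$ in probability for $V_{\rm th}\le V_0<V_{\rm sat}$.*

By Theorem 1, $\mathcal M$ is whp empty above $V_{\rm sat}$. Case (c) includes every homogeneous system of large enough degree. In that case we therefore have the following phase diagram for typical samples, at every load $0<\alpha<1$.

| Target | Location of the homology |
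|---|---|
| $V_0\le V_{\rm sp}$ | degree $d/2+o(N)$ |
| $V_{\rm sp}<V_0<V_{\rm th}$ | degrees $\iota d+o(N)$ and $(1-\iota)d+o(N)$, with $0<\iota<\frac12$ |
| $V_{\rm th}\le V_0<V_{\rm sat}$ | degrees $o(N)$ and $d-o(N)$, with $e^{N\Sigma_0+o(N)}$ components |
| $V_0>V_{\rm sat}$ | $\mathcal M$ is empty |

In particular, $V_{\rm sat}$ is then the exact satisfiability threshold. See Ref. [2] for a prediction of this threshold, and Ref. [5] for rigorous bounds on satisfiability.

**Theorem 3 (total complexity).** *Let $V_0=0$ and $\alpha>0$, and put $\alpha_*=f_1^2/(f_1^2+f_2)$. Then $\frac1N\log\mathbb E\,\mathcal N$ converges, and $\frac1N\log\mathcal N$ converges in probability, to*

$$\begin{cases}\Sigma_*&\alpha\le\alpha_*,\\ \frac12\log(f_1+f_2/f_1)&\alpha\ge\alpha_*.\end{cases}$$

This is the formula obtained for the annealed complexity in Ref. [1]. Its two branches now have a topological meaning. Among loads below one, $\mathcal N$ and $b$ have the same exponential order exactly when $\alpha\le\alpha_*$.

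**A square root law.** For $f(q)=q^p$ and $V_0=0$, Theorem 2 says that whp $b^2=\binom NMp^M(p-1)^{N-M}e^{o(N)}$. The right side is the exponential order of the total Betti number of the complex variety cut out by the same equations.

**Comparison with the Euler characteristic.** At $V_0=0$ and even $d$, the growth rate of $|\mathbb E\chi(\mathcal M)|$ found in Refs. [2, 6] is $\Sigma_*$ with $f_2/f_1$ replaced by $f_1-1$. It is strictly smaller than $\Sigma_*$ unless $f$ is homogeneous.

The shattering target of Ref. [2] is given by $\alpha V_{\rm sh}^2=(1-1/f_1)(1+\sqrt\delta)^2$. Since $f_1^2V_{\rm sp}^2=f_2+f_1(f_1-1)$ and $f_2\ge f_1(f_1-1)$,

$$\alpha V_{\rm th}^2\ge(1-1/f_1)(2+2\delta)>\alpha V_{\rm sh}^2 .$$

Between these two targets the Euler characteristic suggests that components dominate. In fact they are an exponentially small part of the homology. This holds in mean for every $f$, and for typical samples in case (c).

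**Comparison with the order parameters.** Along the floor of the canyon, the rescaled Hessian at a stationary point of vanishing energy is a semicircle shifted by $t$. Thus $V_{\rm th}$ is where its density at zero, the order parameter $Q_\Psi$ of Ref. [1], vanishes.

This line differs from the line $\alpha(E_{\rm th}=0)$ printed there. The $V_0^2$ part of the action in Ref. [1] contains a term $\beta^2f$ that we do not reproduce. Without that term, its zero-energy limit formally yields our $V_{\rm sp}$ and $V_{\rm th}$. No proof below uses this comparison.

### 2.2 The variational problem

Replacing $\Lambda(t)$ by $t^2/4$ in (1) gives a function $\tilde{\mathcal S}\ge\mathcal S_v$. The two agree to first order wherever $|t|\le2$. Since $2f_2-\tau^2=f_1^2V_{\rm sp}^2>0$, the function $\tilde{\mathcal S}$ is strictly concave in $z$. Its maximum over $z$ is

$$\Sigma_*-\frac{v^2}2+\frac\alpha2\Big[\log(1-m^2)+m^2\frac{V_0^2}{V_{\rm sp}^2}\Big],\qquad\text{attained at}\quad t=\frac{2\sqrt{f_2}\,vm}{\sqrt\delta\,f_1V_{\rm sp}^2}.$$

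For $V_0\le V_{\rm sp}$ the only maximizer is $m=0$. For $V_0>V_{\rm sp}$ the point $m=0$ is not a local maximum. The remaining stationary points are then the maximizers $m^2=1-V_{\rm sp}^2/V_0^2$, where $|t|=t_*$.

This proves (2), and shows that maximizers of $\mathcal S_v$ have $|t|=t_*$ when $V_0\le V_{\rm th}$. When $V_0>V_{\rm th}$ they have $|t|>2$, because a maximizer with $|t|\le2$ would be one of the stationary points just listed.

A maximizer can be chosen with $m,z\ge0$. Applying $m\partial_m+z\partial_z$ to (1) shows that it satisfies

$$z^2+\frac{\alpha m^2}{1-m^2}=\delta\,t\Lambda'(t)\le2 .\tag{3}$$

For fixed $m$, the action is even and strictly concave in $(v,z)$. Indeed, $\Lambda(t)-t^2/4$ is concave, and $f_1^2m^2+\tau^2<f_1+f_2\le2f_2$. Hence

$$\mathcal S_{v'}(m,z)<\mathcal S_v(m,zv/v')\qquad\text{for }v'>v\ge0 .\tag{4}$$

So $\Sigma_0$ is strictly decreasing. It tends to $-\infty$ because $\Lambda$ grows logarithmically.

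### 2.3 Upper bounds

Rotate the equations so that the target vector is $\sqrt MV_0\,\mathbf e_1$. Define $U=(x\cdot\partial V-f_1V)/\tau$, where $\partial$ is the Euclidean derivative. When $\tau=0$, omit $U$ everywhere and take $z=0$.

Fix $x\in S^{N-1}$ and $w\in S^{M-1}$. Let $J$ be the derivative of $V$ along $x^\perp$, and let $G$ be the Euclidean Hessian of $w\cdot V$ restricted to $x^\perp$. Differentiating the covariance shows that the following objects are independent:

- $V(x)$ and $U(x)$, which are standard Gaussian vectors;
- $J$, which has independent centered entries of variance $f_1$;
- $G$, which is a GOE matrix with off-diagonal variance $f_2$.

The Riemannian Hessian of $w\cdot V$ is

$$B=G-(f_1\,w\cdot V+\tau\,w\cdot U)I .$$

#### 2.3.1 Betti numbers

Almost surely $Y=\{V^2=\dots=V^M=0\}$ is a closed manifold of dimension $d+1$, the function $V^1|_Y$ is Morse, and $\mathcal M$ is a regular level of it. Let $Y_+$ be the part of $Y$ above this level, and let $n_j$ count the critical points of index $j$ in $Y_+$. The exact sequence of the pair and the Morse inequalities give

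$$b_k\le b_k(Y_+)+b_{k+1}(Y_+,\mathcal M)\le n_{d+1-k}+n_{k+1}.\tag{5}$$

Critical points of $V^1|_Y$ correspond to pairs of zeros $(x,\pm w)$ of

$$\mathcal F(x,w)=\big(V^2(x),\dots,V^M(x),\,J^Tw\big).$$

At a zero we regard $J$ as a map $x^\perp\to w^\perp$. Given $\mathcal F=0$, this map still has independent Gaussian entries. Its kernel $K$ has dimension $d+1$. The Hessian of $V^1|_Y$ is $B_K/w_1$, where $B_K$ is the compression of $B$ to $K$.

The derivative of $\mathcal F$ sends $(\dot x,\dot w)$ to $(\pi J\dot x,\ B\dot x+J^T\dot w)$, where $\pi$ deletes the first coordinate. The Jacobian is therefore

$$\mathcal J=|w_1|\,\det(JJ^T)\,|\det B_K| .\tag{6}$$

The density of $\mathcal F$ at zero is $p_0=(2\pi)^{-(M-1)/2}(2\pi f_1)^{-(N-1)/2}$. By (A2) and Stirling's formula,

$$|S^{N-1}|\,|S^{M-1}|\;p_0\;\mathbb E\det(JJ^T)\,(f_2d/e)^{d/2}=e^{N\Sigma_*+o(N)}.\tag{7}$$

Write $V^1(x)=\sqrt Nv'$, $w_1=m$ and $w\cdot U=\sqrt Nz$. Then $B_K/\sqrt{f_2(d+1)}$ is a normalized GOE matrix, independent of $J$, minus $t(1+O(1/N))$. Here $t$ is as in (1), with $v'$ in place of $v$.

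By (A1), (A3) and (7), the mean density of zeros in the variables $(v',m,z)$ is at most $e^{N\mathcal S_{v'}(m,z)+o(N)}$, locally uniformly. Values outside a large compact set contribute negligibly. So do zeros at which the fraction of positive eigenvalues of $B_K$ differs from $\sigma([t,\infty))$ by a fixed amount.

By (4), the maximum of $\mathcal S_{v'}(m,z)$ over $v'\ge v$ is $\Sigma_0$, and it is attained only at $v'=v$. By Section 2.2, every maximizer has $\sigma([t,\infty))\in\{\iota,1-\iota\}$. Together with (5) and compactness, this proves the upper bound on $\mathbb E\,b$ and Theorem 1(2).

**Theorem 2 needs some restriction.** The same argument bounds the growth rate of $\mathbb E\,b_0$ by the maximum of $\mathcal S_{v'}$ over $v'\ge v$ and $|t|\ge2$. Take $f(q)=q^3$ and $\alpha$ close to one. Then $V_{\rm sat}^2$ is close to $\log3$, which is less than $V_{\rm sp}^2=\frac43$. The restricted maximum is therefore negative at $V_{\rm sat}$, and by upper semicontinuity also slightly below it. There $\mathbb E\,b$ is exponentially large while $\mathcal M$ is whp empty.

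#### 2.3.2 Stationary points of small energy

Stationary points of $H$ with $H>0$ correspond to critical points of

$$L(x,w)=w\cdot\big(V(x)-\sqrt MV_0\mathbf e_1\big)$$

at which $L=\sqrt Ns>0$, and then $H=Ns^2/2$. At such a point

$$\operatorname{Hess}L=\begin{pmatrix}B&J^T\\ J&-\sqrt Ns\,I\end{pmatrix}.\tag{8}$$

Apply (A1) to $\nabla L$ with $0<s\le\sqrt{2E}$. Compared with the previous computation at $v'=v$, the vector $V(x)$ is displaced by $\sqrt Nsw$. This changes the Gaussian weight by $e^{O(sN)}$ and changes $t$ by $O(s)$.

Suppose that $\|B\|\le C\sqrt N$ and that the singular values of $J$ lie in $[\sqrt N/C,C\sqrt N]$. For small $s$, eliminate the block $K^\perp\oplus w^\perp$ from (8). That block has absolute determinant $e^{O(sN)}\det(JJ^T)$, and its Schur complement is $B_K+O(s\sqrt N)$. Hence

$$|\det\operatorname{Hess}L|\le e^{O(sN)}\det(JJ^T)\prod_j\big(|\lambda_j(B_K)|+O(s\sqrt N)\big).$$

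For large $C$ the complementary event is negligible, by (A2), Gaussian tails and the Cauchy–Schwarz inequality. Now (A3) and (7) give $\limsup\frac1N\log\mathbb E\,\mathcal N_E\le\Sigma_0+o(1)$ as $E\to0$.

### 2.4 Handles at nearly degenerate points

Put $\eta=e^{-(\log N)^2}$, which is smaller than every fixed power of $1/N$. Fix a large constant $C_0$. Call a zero $(x,w)$ of $\mathcal F$ *tame* if:

- $w_1\ge1/N$ and $V^1(x)-\sqrt MV_0\in[\eta^4,2\eta^4]$;
- the $M-1$ singular values of $J$ lie in $[1,C_0\sqrt N]$;
- all coefficients of $V$ are at most $N^{C_0}$ in absolute value.

A tame zero is a *peak* if $B_K\preceq-I$.

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $B_K$, and let $u$ be a unit eigenvector for $\lambda_k$. Put

$$T=\nabla^3(w\cdot V)(u,u,u)-3B\big(u,\,J^+P_{w^\perp}\operatorname{Hess}V(u,u)\big),\tag{9}$$

where $J^+$ is the pseudoinverse and $P_{w^\perp}$ is the orthogonal projection. For $2\le k\le d$, a tame zero is a *$k$-cusp* if:

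- $\lambda_k\in[-2\eta,-\eta]$;
- all other eigenvalues are at least $N^{-2}$ away from $\lambda_k$;
- $|T|\ge1/N$.

**Lemma 4.** *For large $N$ the following holds almost surely. There are at most $b_0$ peaks and at most $b_{k-1}$ $k$-cusps. Any two distinct peaks or cusps satisfy $|x-x'|\ge N^{-C}$. Their total number is at most $\mathcal N_{1/N}$.*

*Proof.* At a tame zero, the smallest singular value of $\pi J$ is at least $1/N$. Derivatives of $V$ of bounded order are at most $N^C$. By the implicit function theorem in normal coordinates, the part of $Y$ within distance $N^{-C}$ of $x$ is a graph over $K$, with polynomially bounded derivatives.

In this chart $\mathcal M$ is the zero set of $\psi=w_1(V^1-\sqrt MV_0)$, which on $Y$ differs from $w\cdot V$ by a constant. Thus $0<\psi(0)\le2\eta^4$, $\nabla\psi(0)=0$ and $\operatorname{Hess}\psi(0)=B_K$.

At a peak, the Morse lemma gives $\psi=\psi(0)-|y|^2$ on a neighborhood of radius $N^{-C}$. The zero set there is a small sphere, which is a component of $\mathcal M$. The neighborhood contains no other critical point.

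At a $k$-cusp, the second derivative of the graph along $u$ is $-J^+P_{w^\perp}\operatorname{Hess}V(u,u)+O(N^C\eta)$. Hence $\partial_u^3\psi(0)=T+O(N^C\eta)$. Choose the sign of $u$ so that $T>0$. The Morse lemma with one parameter gives coordinates in which

$$\psi=\theta(s)-|y_-|^2+|y_+|^2,\qquad y_-\in\mathbb R^{k-1},\quad y_+\in\mathbb R^{d+1-k}.$$

Here $\theta(0)=\psi(0)$, $\theta'(0)=0$, $\theta''(0)=\lambda_k$, and $1/(2N)\le\theta'''\le N^C$.

In both cases the coordinates are valid out to radius $N^{-C}$, for the following reason. They are obtained by solving for the critical point in the nondegenerate directions, writing the remainder as $\frac12y^TA\,y$, and substituting $(A(0)^{-1}A)^{1/2}y$. These steps use only the derivative bounds and $\|A(0)^{-1}\|\le2N^2$.

Taylor's formula gives $\theta(0)>0$, $\theta(\pm\eta^{5/4})<0$ and $\theta(\eta^{3/4})>0$. Since $\theta'''>0$, there are exactly three zeros $s_1<0<s_2<s_3$, all simple. The only other critical point of $\theta$ has $\theta<0$, so it is not tame. This proves the separation.

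The sets

$$\{y_+=0,\ |y_-|^2=\theta(s),\ s_1\le s\le s_2\},\qquad\{y_-=0,\ |y_+|^2=-\theta(s),\ s_2\le s\le s_3\}$$

are embedded spheres in $\mathcal M$, of dimensions $k-1$ and $d+1-k$. They meet only at $(s_2,0,0)$, and they meet transversally. Their diameters are at most $N^C\eta^{3/4}$, so spheres belonging to different cusps are disjoint.

The manifold $\mathcal M$ is oriented, and the intersection matrix between the two families of spheres is diagonal with entries $\pm1$. The $(k-1)$-spheres are therefore linearly independent in homology.

Finally, at a peak or cusp we have $|\nabla L|\le2\eta^4$ and $\|(\operatorname{Hess}L)^{-1}\|\le N^C/\eta$. Newton's method gives a critical point of $L$ within distance $N^C\eta^3$. There $L\ne0$, because the target is almost surely a regular value of $V$. We obtain distinct stationary points of $H$ with $0<H\le1$. ∎

### 2.5 A count without determinants

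Fix $\varepsilon>0$, and fix $m\in[0,1)$ and $z\ge0$ with $t\ne2$. Write $\mathcal S=\mathcal S_v(m,z)$ and $m_N=m+1/N$. Define a domain and an event by

$$\mathcal D=\{(x,w):x_1\ge1/N,\ w_1-m_N\in[0,\eta]\},$$

$$\mathcal W=\big\{V^1(x)-\sqrt MV_0\in[\eta^4,2\eta^4],\ \ w\cdot U(x)-\sqrt Nz\in[0,\eta]\big\}.$$

Put $\mathsf N=|\mathcal D|\,p_0\,\mathbb P(\mathcal W)$. Call a zero *heavy* if $\mathsf N\mathcal J\ge e^{N(\mathcal S-\varepsilon)}$.

We now define a weight $\phi$. If $t>2$, it is the indicator of a heavy peak. If $t<2$, let $\mathcal I$ consist of the $\lfloor\log N\rfloor$ integers following $(d+1)\sigma((-\infty,t])$, and put

$$\zeta=\frac{\operatorname{tr}G}{\sqrt{2f_2(N-1)}},\qquad\kappa=\sqrt{\frac{2f_2}{N-1}},$$

$$\phi=\frac\kappa{\eta|\mathcal I|}\,\frac{\mathbf 1\{|\zeta|\le N^{1/20}\}}{\varphi(\zeta)}\sum_{k\in\mathcal I}\mathbf 1\{\text{heavy $k$-cusp}\}.$$

Here $\varphi$ is the standard normal density. In both cases $\phi\le e^{N^{1/10}}$. The weighted count is

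$$Z=\sum_{(x,w)\in\mathcal D,\ \mathcal F=0}\frac{\mathbf 1_{\mathcal W}\,\phi}{\mathsf N\mathcal J}.$$

Every term is at most $e^{-N(\mathcal S-2\varepsilon)}$. By Lemma 4,

$$b\ge e^{N(\mathcal S-2\varepsilon)}Z,\qquad\mathcal N_{1/N}\ge e^{N(\mathcal S-2\varepsilon)}Z,\tag{10}$$

and the same bound holds for $b_0$ when $t>2$.

**Lemma 5.** $\mathbb E Z\to1$.

*Proof.* By (A1), $\mathbb EZ$ is the mean of $\phi$ given $\mathcal F=0$ and $\mathcal W$, averaged over $\mathcal D$. Under this conditioning the zero is whp tame, and $\det(JJ^T)$ is whp within a factor $e^{o(N)}$ of its mean.

If $t>2$, then by (A4) the zero is whp a peak with

$$|\det B_K|=(f_2d/e)^{d/2}e^{d\Lambda(t)+o(N)}.\tag{11}$$

It is then heavy, by (6) and (7).

Let $t<2$ and $k\in\mathcal I$. Write $V=V^\circ+\zeta\,\mathbb E[\zeta V]$, where the standard normal variable $\zeta$ is independent of $V^\circ$. The function $\mathbb E[\zeta V]$ is parallel to $w$ and even in the tangent variables at $x$. The second summand adds $\kappa\zeta I$ to $B$. It changes neither the conditioned variables, nor $J$, nor the eigenvectors and gaps of $B_K$, nor $T$.

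By (A4) and (A5), the following statements hold whp, uniformly in $k\in\mathcal I$:

- at $\zeta=0$ we have $|\lambda_k|\le N^{-1/2+1/40}$;
- all gaps of $B_K$ exceed $N^{-2}$;
- the product $\prod_{j\ne k}|\lambda_j-\lambda_k|$ is given by the right side of (11).

Next consider $T$. The tangential Euclidean Hessian of $P_{w^\perp}V$ is independent of the other ingredients of (9). Conditionally on those ingredients, $T$ is Gaussian with standard deviation at least $|P_{K^\perp}Gu|/\|J\|$. The vector $P_{K^\perp}Gu$ has $M-1$ independent entries of variance $f_2$. Thus the standard deviation is whp bounded below, and $|T|\ge1/N$ whp.

On these events, the values of $\zeta$ for which $\lambda_k\in[-2\eta,-\eta]$ form an interval of length $\eta/\kappa$ inside $[-N^{1/20},N^{1/20}]$. For those values the zero is a heavy $k$-cusp, since $\eta=e^{-o(N)}$. Integrating over $\zeta$, each $k$ contributes $(1-o(1))/|\mathcal I|$. ∎

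*Proof of Theorem 1.* Take $(m,z)$ to be a maximizer with $m,z\ge0$. If it has $t=2$, increase $m$ slightly. Lemma 5 and (10) give the lower bounds, and Section 2.3 gave the upper bounds. ∎

### 2.6 The second moment

At each $(x,w)$, the vector

$$X=\big(V(x),\ J^Tw/\sqrt{f_1},\ w\cdot U(x)\big)$$

is standard Gaussian. Given $\mathcal F=0$ and $\mathcal W$, it lies within $O(\eta)$ of $\sqrt N(v_N\mathbf e_1,0,z)$, where $v_N=V_0\sqrt{M/N}$.

Take two points of $\mathcal D$, and mark quantities at the second by primes. Put $q=x\cdot x'$, $r=w\cdot w'$ and $g(q)=f'(q)/f_1$. Let $\rho$ be the cosine of the angle between $\pi w$ and $\pi w'$. Let $\mathsf C$ be the covariance of $(X,X')$. At values $(\xi,\xi')$, the joint density divided by the product of the marginal densities is

$$R=(\det\mathsf C)^{-1/2}e^{N\Gamma},\qquad N\Gamma=\tfrac12\big(|\xi|^2+|\xi'|^2\big)-\tfrac12(\xi,\xi')^T\mathsf C^{-1}(\xi,\xi').$$

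Call the values *nominal* when $\xi=\xi'=\sqrt N(v_N\mathbf e_1,0,z)$ and $w_1=w_1'=m_N$. Then $r=m_N^2+(1-m_N^2)\rho$, and we define

$$\Delta(q,\rho)=\frac12\log\frac{1-q^2}{1-r^2g(q)^2}+\frac\alpha2\log\frac{1-\rho^2}{1-f(q)^2}+\Gamma .\tag{12}$$

**Proposition 6.** *Suppose that $\mathcal S>2\varepsilon$, and that either $c_2=0$ or $V_0=m=z=0$. Suppose also that*

$$\Delta(q,\rho)\le-c\,(q^2+\rho^2)+O(1/N)\quad\text{uniformly in }q,\rho\in(-1,1).\tag{13}$$

*Then $Z\to1$ in probability.*

*Proof.* By Lemma 5 it suffices to show that $\mathbb EZ^2\le1+o(1)$. The diagonal terms contribute at most $e^{-N(\mathcal S-2\varepsilon)}\mathbb EZ=o(1)$. Off-diagonal terms have $1-q^2\ge N^{-C}$, by Lemma 4 and the condition $x_1,x_1'\ge1/N$.

*Step 1: the two-point formula.* Let $\Pi$ be the plane spanned by $x$ and $x'$, and let $\nu\in\Pi$ be a unit tangent vector at $x$. The parts of $V$ of different degrees in the coordinates of $\Pi^\perp$ are independent. It follows that

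$$\det\mathsf C=(1-f(q)^2)^M\,(1-r^2g(q)^2)^{N-2}\det\mathsf C_0 .$$

Here $\mathsf C_0$ is the joint covariance of $w\cdot(\partial_\nu V/\sqrt{f_1},U)(x)$ and its primed counterpart, given $V(x)$ and $V(x')$.

The off-diagonal blocks of $\mathsf C_0$ are proportional to $r$, and the matrix remains positive semidefinite at $r=\pm1$. Hence $\mathsf C_0$ dominates $1-|r|$ times its block diagonal.

Each diagonal block is nonsingular. Indeed, in any degree $p\ge2$ the values at $x$ and $x'$ and the derivative along $\nu$ are linearly independent, and $U$ weights the degrees differently from $V$. The determinant of the block is rational in $q$. Therefore

$$\mathsf C_0\succeq c\,(1-q^2)^C(1-|r|)\,I .$$

Almost surely no pair of zeros has $w'=\pm w$ and $|q|<1$. Such a pair would satisfy $2(M-1)+2(N-2)$ nondegenerate Gaussian equations on a manifold of smaller dimension.

We may thus apply (A1) to pairs, and the Jacobians cancel against the weights. The off-diagonal part of $\mathbb EZ^2$ is

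$$\Big\langle\mathbf 1\{1-q^2\ge N^{-C}\}\;R\;\mathbb E\big[\phi\phi'\mid X=\xi,X'=\xi'\big]\Big\rangle .\tag{14}$$

The brackets average over two independent uniform points of $\mathcal D$, and over independent $\xi,\xi'$ drawn from the one-point conditional law.

*Step 2: pairs with large overlaps.* The density of $(q,\rho)$ is at most $CN(1-q^2)^{(N-3)/2}(1-\rho^2)^{(M-4)/2}$. Since $1-|r|\ge c(1-|\rho|)$, we have $R\le N^{CN}(1-\rho^2)^{-C}$. The region $1-\rho^2\le N^{-C'}$ is therefore negligible for large $C'$.

Elsewhere $\|\mathsf C^{-1}\|\le N^{C}$, so passing to nominal values changes $\log R$ by $o(1)$. The density times $R$ is then at most $N^Ce^{N\Delta}$. By (13), pairs with $q^2+\rho^2\ge N^{-4/5}$ contribute at most $N^Ce^{2N^{1/10}-cN^{1/5}}=o(1)$.

*Step 3: the density at small overlaps.* From now on $q^2+\rho^2\le N^{-4/5}$. Under either hypothesis of the proposition,

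$$rf''(q)=O(N^{-2/5}),\qquad\|\mathsf C-I\|=O(N^{-2/5}),\qquad\det\mathsf C=1-o(1).$$

The inequality $\mathsf C^{-1}\succeq2I-\mathsf C$ gives, at any overlap,

$$N\Gamma\le\operatorname{Cov}(\xi\cdot X,\xi'\cdot X')\le|\xi|\,|\xi'|\,|q|^{p_{\min}},\tag{15}$$

where $p_{\min}$ is the lowest degree in $f$. The second inequality holds because $\xi\cdot X$ is a combination of the values at $x$ of the homogeneous parts of $V$. Either $p_{\min}\ge3$ or $\xi=O(\eta)$. Thus $R\le1+o(1)$.

When $t>2$ we have $\phi\le1$, and the proof is complete.

*Step 4: the cusp weights at small overlaps.* Let $t<2$. We show that the conditional mean in (14) is at most $1+o(1)$. Since $\phi\phi'\le e^{2N^{1/10}}$, events of conditional probability at most $e^{-\sqrt N}$ can be discarded. We use this twice, at both points.

First, $\mathsf C^{-1}(\xi,\xi')=(\xi,\xi')+O(N^{1/10})$. The entry $G(\nu,\nu)$ is uncorrelated with $X$, and its covariance with $\xi'\cdot X'$ is $O(|\xi'|\,|q|^{p_{\min}-2})$. Its conditional mean is thus $O(N^{1/10})$, and its conditional variance is bounded. We may assume that $|G(\nu,\nu)|\le N^{3/10}$.

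Second, the $M-2$ components of $J\nu$ orthogonal to $w$ and $w'$ are conditionally independent Gaussians of variance $f_1-o(1)$. We may assume that $|J\nu|^2\ge M$. Let $\nu_K$ be the projection of $\nu$ on $K$. Tameness gives $\|J\|\le C_0\sqrt N$, so

$$1-|\nu_K|^2\ge|J\nu|^2/\|J\|^2\ge c .$$

Now let $\gamma,\gamma'$ be the traces of $G,G'$ on $\Pi^\perp$, divided by $\sqrt{2f_2(N-2)}$. They are standard normal with correlation $rf''(q)/f_2$. They are independent of the following variables: $X$, $X'$, $J$, $J'$, $G\nu$, $G'\nu'$, and the traceless parts of $G,G'$ on $\Pi^\perp$. Condition on all of these.

On the support of $\phi$ we have $|\zeta|\le N^{1/20}$ and $\gamma-\zeta=O(N^{-1/5})$. The joint density of $(\gamma,\gamma')$ is therefore $(1+o(1))\varphi(\zeta)\varphi(\zeta')$ on the support of $\phi\phi'$. This cancels the factors $1/\varphi$ in the weights, and the bound factorizes over the two points. It remains to show that

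$$\sum_{k\in\mathcal I}\operatorname{Leb}\{\gamma:\lambda_k\in[-2\eta,-\eta]\}\le(1+o(1))\,\frac{\eta|\mathcal I|}\kappa .\tag{16}$$

As a function of $\gamma$,

$$B_K=B_0+\tilde\kappa\gamma D,\qquad D=I-\nu_K\nu_K^T,\qquad\tilde\kappa=\sqrt{2f_2/(N-2)} .$$

Put $A=D^{-1/2}(B_0+\eta I)D^{-1/2}$. By Sylvester's law of inertia, the $k$th set in (16) has length

$$\big[\lambda_k(A+\eta D^{-1})-\lambda_k(A)\big]/\tilde\kappa .$$

The matrix $D^{-1}-I$ is positive semidefinite, with trace $|\nu_K|^2/(1-|\nu_K|^2)\le C$. Adding $\eta(D^{-1}-I)$ lowers no eigenvalue and raises their sum by at most $C\eta$. The left side of (16) is thus at most $\eta(|\mathcal I|+C)/\tilde\kappa$. Since $|\mathcal I|\to\infty$, this proves (16). ∎

## 3 Application to models

The upper bounds in Theorem 2 follow from Theorem 1 and Markov's inequality. The lower bounds follow from (10) and Proposition 6, once (13) is checked at a maximizer. When $t=2$ it must instead be checked at nearby points with slightly larger $m$.

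In this section we write $v,m$ for $v_N,m_N$. We will use

$$1-r^2=(1-m^2)(1-\rho)(1+r)\ge(1-m^2)(1-\rho^2).\tag{17}$$

### 3.1 Small targets

In cases (a) and (b) we have $V_0<V_{\rm sp}$, so the maximizer is at the origin. Moreover $\Sigma_0\ge\frac\alpha2(\log2-\frac14)>0$. By (17), replacing $r$ by $\rho$ in (12) costs at most $O(N^{-2})$.

We have $|g(q)|\le|q|$ and $|f(q)|\le q^2$. For any $0<a\le1$, it follows that

$$\begin{aligned}\frac12\log\frac{1-q^2}{1-\rho^2g(q)^2}+\frac a2\log\frac{1-\rho^2}{1-f(q)^2}&\le\frac12\log\frac{(1-q^2)^{1-a}(1-\rho^2)^a}{1-\rho^2q^2}-\frac a2\log(1+q^2)\\&\le-\frac a2\rho^2(1-q^2)-\frac a3q^2 .\end{aligned}\tag{18}$$

The second line uses $\log(1+q^2)\ge q^2\log2$ and the arithmetic–geometric mean inequality, in the form

$$(1-q^2)^{1-a}(1-\rho^2)^a\le1-(1-a)q^2-a\rho^2\le1-\rho^2q^2-a\rho^2(1-q^2).$$

By (15), $\Gamma\le\frac\alpha4q^2$. Taking $a=\alpha$ gives (13) with $c=\alpha/24$. This proves Theorem 2 in cases (a) and (b). ∎

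### 3.2 High degree and arbitrary target

Let $f(q)=F(q^P)$. In this subsection constants depend only on $F$.

We have $\frac12\log(P-1)\le\Sigma_*\le\frac12\log P+C$ and $\alpha V_{\rm th}^2\le C$. Hence $V_{\rm th}<V_{\rm sat}$ for large $P$.

In view of (3), it suffices to prove (13) when

$$m,z\ge0,\qquad z^2+\frac{\alpha m^2}{1-m^2}\le3,\qquad\mathcal S>0 .$$

These conditions give $-\frac\alpha2\log(1-m^2)\le\frac32$. Since $\delta\Lambda(t)\le C+\log(1+v)$, they also give $v^2\le\log P+C\log\log P$.

Put $h=1-|q|^P$, and let $h_0$ be a small constant, fixed in the third case below. Call $q$ *close* if $h\le h_0$ and either $q>0$ or $f$ is even.

**Overlaps with $|q|^P\le1/P$.** Use $|f(q)|,|g(q)|\le|q|^{P-1}$, $|q|^{P-2}\le2/P$ and (15). For large $P$,

$$\Delta\le-\frac{q^2}2-\frac{\alpha\rho^2}2+(1+v^2+z^2)|q|^P\le-\frac{q^2}4-\frac{\alpha\rho^2}2 .$$

**Overlaps with $|q|^P>1/P$ that are not close.** Here $f(q)\le1-c$. This holds either because $h>h_0$, or because $q<0$ and the odd terms of $f$ are negative.

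The quadratic form in $\Gamma$ can only decrease when coordinates of $(X,X')$ are discarded. Keeping only $V^1(x)$ and $V^1(x')$ gives

$$\Gamma\le z^2+v^2-\frac{v^2}{1+f(q)}\le3+\Big(\frac12-c\Big)v^2 .$$

Next use $1-r^2g^2\ge(1-r^2)^\alpha(1-g^2)^\delta$ and (17). The first two terms of (12) are at most

$$\frac32+\frac12\log\frac{1-q^2}{1-|q|^{P}}\le\frac32+\frac12\log\frac{2(1+\log P)}P .$$

Thus $\Delta\le-c\log P+C\log\log P\le-1$ for large $P$.

**Close overlaps.** For even $f$, the function $\Delta$ is even in $q$, so we may assume $q>0$. Then $P(1-q)\le2h$, and Taylor's formula gives

$$1-f(q)=f_1(1-q)(1+O(h)),\qquad1-g(q)=\frac{f_2}{f_1}(1-q)(1+O(h)).$$

By the arithmetic–geometric mean inequality,

$$1-r^2g^2=g^2(1-r^2)+(1-g^2)\ge\Big(\frac{g^2(1-r^2)}\alpha\Big)^\alpha\Big(\frac{1-g^2}\delta\Big)^\delta .$$

Together with (17), this bounds the first two terms of (12) by

$$-\Sigma_*-\frac\alpha2\log(1-m^2)+Ch .\tag{19}$$

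To bound $\Gamma$, keep $X$ and $V(x')$. Given $X=\xi$, the vector $V(x')$ has mean $\sqrt N\big(vf(q)\mathbf e_1+z\,\omega(q)w\big)$, where

$$\omega(q)=\frac{qf'(q)-f_1f(q)}\tau=-\tau(1-q)(1+O(h)).$$

When $\tau=0$ we set $\omega=0$. The conditional covariance is $1-f(q)^2$ on $w^\perp$, and some value $\varsigma(q)$ along $w$. Therefore

$$\Gamma\le\frac{v^2+z^2}2-\frac{v^2(1-m^2)}2\,\frac{1-f(q)}{1+f(q)}-\frac{\big(vm(1-f(q))-z\,\omega(q)\big)^2}{2\varsigma(q)} .\tag{20}$$

The vector $X$ determines the value and the full Euclidean gradient of $w\cdot V$ at $x$. Hence $\varsigma(q)$ is at most the variance of the second-order Taylor remainder along the chord from $x$ to $x'$. At every point of the chord, the second derivative along $x'-x$ has variance at most

$$8f_2(1-q)^2+8f'''(1)(1-q)^3+f''''(1)(1-q)^4 .$$

The remainder averages this derivative against a weight of total mass $\frac12$. So $\varsigma(q)\le2f_2(1-q)^2(1+Ch)$.

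Since $vm\ge0$ and $z\ge0$, the last fraction in (20) is at least $\frac14\delta t^2(1-Ch)$. Also $1-f(q)\ge h$. Adding (19) and (20) gives

$$\Delta\le-\mathcal S+Ch-\frac h4v^2(1-m^2)-\delta\Big[\frac{t^2}4(1-Ch)-\Lambda(t)\Big].$$

The difference $t^2/4-\Lambda(t)$ is at least $\max(0,\,t^2/8-C)$. Hence, if $h_0$ is small enough, the bracket is at least $h(t^2-C)$. Since $\delta t^2\ge cv^2m^2$, we conclude that

$$\Delta\le-\mathcal S+(C-cv^2)h .$$

If $cv^2\ge C$, then $\Delta\le-\mathcal S$. Otherwise $v$ is bounded, so $\mathcal S\ge\frac12\log(P-1)-C$, and $\Delta\le-\mathcal S/2$ for large $P$.

The three ranges together give (13). This proves Theorem 2 in case (c). ∎

### 3.3 The total complexity at zero target

We now prove Theorem 3. At $V_0=0$ the function $L=w\cdot V(x)$ is a bipartite spherical model. As in Refs. [18, 19], we compute its determinant from a Dyson equation. As in Ref. [1], we keep an imaginary shift $i\epsilon$ until the end.

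**Upper bound.** Let $\mathsf H=N^{-1/2}\operatorname{Hess}L$ and $\mu=f_1s+\tau z$. By (A6), the traces of the two diagonal blocks of $N^{-1}(\mathsf H-i\epsilon)^{-1}$ converge in mean. Their limits $\mathsf a,\mathsf b$ form the unique solution in the upper half plane of

$$-\frac1{\mathsf a}=i\epsilon+\mu+f_2\mathsf a+f_1\mathsf b,\qquad-\frac\alpha{\mathsf b}=i\epsilon+s+f_1\mathsf a .\tag{21}$$

It follows that $\frac1N\mathbb E\log|\det(\mathsf H-i\epsilon)|$ converges to

$$\Phi_\epsilon=-\operatorname{Re}\Big[(\mu+i\epsilon)\mathsf a+(s+i\epsilon)\mathsf b+\frac{f_2}2\mathsf a^2+f_1\mathsf a\mathsf b\Big]-\log|\mathsf a|-\alpha\log\frac{|\mathsf b|}\alpha-1-\alpha .$$

Indeed, (21) makes this expression stationary in $(\mathsf a,\mathsf b)$. Both sides therefore have $\epsilon$-derivative $\operatorname{Im}(\mathsf a+\mathsf b)$, and they agree as $\epsilon\to\infty$.

We have $|\det\mathsf H|\le|\det(\mathsf H-i\epsilon)|$. By (A1) and (A3), the growth rate of $\mathbb E\,\mathcal N$ is at most the maximum of

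$$\Sigma_\epsilon(s,z)=\frac{1+\alpha}2-\frac12\log f_1-\frac\alpha2\log\alpha-\frac{s^2+z^2}2+\Phi_\epsilon .$$

Write $\mathsf a=\mathsf a_1+i\mathsf a_2$ and $\mathsf b=\mathsf b_1+i\mathsf b_2$. At a stationary point of $\Sigma_\epsilon$ we have $z=-\tau\mathsf a_1$ and $s=-f_1\mathsf a_1-\mathsf b_1$. The real parts of (21) then become

$$\mathsf a_1\big(|\mathsf a|^{-2}-f_1\big)=0,\qquad\mathsf b_1\big(|\mathsf b|^2-\alpha\big)=0 .$$

The imaginary part of the first equation in (21) gives $|\mathsf a|^{-2}>f_2\ge f_1$. Hence $\mathsf a_1=z=0$, and the imaginary parts reduce to

$$1=\epsilon\mathsf a_2+f_2\mathsf a_2^2+f_1\mathsf a_2\mathsf b_2,\qquad\alpha=s^2+\epsilon\mathsf b_2+f_1\mathsf a_2\mathsf b_2 .$$

Substituting,

$$\Sigma_\epsilon=\frac\epsilon2(\mathsf a_2+\mathsf b_2)-\frac12\log(f_1\mathsf a_2^2)-\frac\alpha2\log\frac{|\mathsf b|^2}\alpha .$$

Let $\epsilon\to0$. There are two cases.

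- Suppose $|\mathsf b|^2=\alpha$. Then $\mathsf b_2=\epsilon+f_1\mathsf a_2$ and $\mathsf a_2^{-2}\to f_1^2+f_2$. Thus $s^2\to\alpha-\alpha_*$ and $\Sigma_\epsilon\to\frac12\log(f_1+f_2/f_1)$. For small $\epsilon$ this solution exists when $\alpha>\alpha_*$, and does not exist when $\alpha<\alpha_*$.
- Suppose $\mathsf b_1=0$. Put $y=f_1\mathsf a_2\mathsf b_2$, which is at most $\min(\alpha,1)$. Then $f_2\mathsf a_2^2=1-y-o(1)$ and $(\alpha-y)\mathsf a_2=\epsilon y/f_1\to0$, so $y\to\min(\alpha,1)$. The limit of $\Sigma_\epsilon$ is $\Sigma_*$ for $\alpha<1$, is $\frac12\log f_1$ for $\alpha=1$, and is $-\infty$ for $\alpha>1$.

By the arithmetic–geometric mean inequality, $\Sigma_*\le\frac12\log(f_1+f_2/f_1)$, with equality exactly at $\alpha_*$. This proves the upper bound in Theorem 3.

**Lower bound.** For $\alpha\le\alpha_*$ the lower bound is contained in Theorem 2(a). Let $\alpha>\alpha_*$. Take the first solution above, with $s>0$ and $\epsilon$ small.

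Whp $\|J\|\le C\sqrt N$. On this event, $\mathsf H$ is congruent to

$$\Big(\frac G{\sqrt N}-\mu I+\frac{J^TJ}{Ns}\Big)\oplus(-sI)$$

through a matrix whose norm and inverse norm are bounded. Apply (A5) conditionally on $J$. It shows that whp $\|\mathsf H^{-1}\|\le N^2$. It also shows that $\log|\det(\mathsf H-i\epsilon)|-\log|\det\mathsf H|$ has mean at most $C\epsilon N$ on the event above. Hence $|\det\mathsf H|\ge e^{N(\Phi_\epsilon-\sqrt\epsilon)}$ with probability at least $1-C\sqrt\epsilon-o(1)$.

Define $Z$ as in Section 2.5, with the following changes:

- $\mathcal F$ is replaced by $\nabla L$, and $w$ ranges over the whole sphere, so that $\rho=r$;
- $\mathcal W$ is the event that $L-\sqrt Ns$ and $w\cdot U$ both lie in $[0,\eta]$;
- $\phi$ is the indicator of the two bounds on $\mathsf H$ just proved, together with the polynomial bound on the coefficients of $V$.

Then $\mathbb EZ\ge1-C\sqrt\epsilon-o(1)$, and each term of $Z$ is at most $e^{-N(\Sigma_\epsilon-2\sqrt\epsilon)}$. Counted points have $w=V(x)/|V(x)|$ and a polynomially bounded inverse Hessian, so they satisfy $|x-x'|\ge N^{-C}$.

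Steps 1–3 of the proof of Proposition 6 now apply with $\xi=\sqrt N(sw,0,0)$. At small overlaps, the first inequality in (15) gives $N\Gamma\le Ns^2rf(q)+o(1)=o(1)$.

It remains to check (13). Keeping only $V(x)$ and $V(x')$ gives

$$\Gamma\le s^2\,\frac{f(q)\,(r-f(q))}{1-f(q)^2}\le-\frac{s^2}2\log\frac{1-r^2}{1-f(q)^2},$$

where the second inequality is the concavity of $\log(1-r^2)$. Thus $\Delta$ is at most the left side of (18) with $a=\alpha-s^2$. This value is close to $\alpha_*\in(0,1)$, so (13) holds.

We conclude that $\mathbb EZ^2\le1+o(1)$. Hence $Z\ge\frac12$ with probability at least $1-C\sqrt\epsilon-o(1)$. Letting $\epsilon\to0$ proves Theorem 3. ∎

## 4 Conclusions

We have shown that the zero-energy complexity of a canyon landscape is the growth rate of the homology of its floor. This holds in mean for all polynomial covariances without constant or linear term, and for typical samples under the hypotheses of Theorem 2. The Hessian spectrum of the low-lying stationary points determines the degrees in which the homology lies. The absolute value in the Kac–Rice formula matters here even for a topological question, since the signed count can be exponentially smaller and places the shattering transition too early.

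We have not determined the typical homology of low-degree models at general targets. The cubic example in Section 2.3.1 shows that the annealed answer can fail there, so a quenched theory is needed. Covariances with a linear term, and the growth rates of subdominant Betti numbers, also remain open. Lemma 4 is deterministic, so any lower bound on the number of cusps in those settings would give a lower bound on homology.

## A Standard facts

A normalized GOE matrix $W$ of size $n$ has off-diagonal variance $1/n$.

**(A1) Kac–Rice formula.** Let $\mathcal F$ be a smooth section of a vector bundle whose rank equals the dimension of its base. Suppose that $\mathcal F$ depends affinely on finitely many Gaussian coefficients, and that $\mathcal F(\theta)$ has a density $p_\theta$ at every point $\theta$. Then its zeros are almost surely nondegenerate. For every measurable weight $\psi\ge0$ depending on $\theta$ and the coefficients,

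$$\mathbb E\sum_{\mathcal F(\theta)=0}\psi=\int p_\theta(0)\,\mathbb E\big[\psi\,|\det D\mathcal F(\theta)|\ \big|\ \mathcal F(\theta)=0\big]\,d\theta .$$

In this finite-dimensional setting it follows from Sard's theorem and the coarea formula; see also [20, Ch. 6].

**(A2) Rectangular matrices.** Let $J$ be an $(M-1)\times(N-1)$ standard Gaussian matrix, with $0<\alpha<1$. Then $\det(JJ^T)$ is a product of independent $\chi^2$ variables with $N-1,\dots,N-M+1$ degrees of freedom. Its mean is $(N-1)!/(N-M)!$, and whp it is within a factor $e^{o(N)}$ of its mean. For every $C'$ there is $C$ such that, with probability at least $1-e^{-C'N}$, all singular values lie in $[\sqrt N/C,C\sqrt N]$.

**(A3) Linear statistics** [21, Ch. 2]. Consider a symmetric matrix of size $O(n)$ with independent Gaussian entries of variance $O(1/n)$ and arbitrary means. The trace of a fixed Lipschitz function of it is sub-Gaussian about its mean, with bounded variance proxy. With the semicircle law this gives, locally uniformly in $t$,

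$$\mathbb E\prod_j\big(|\lambda_j(W)-t|+\epsilon\big)\le\exp n\big(\Lambda(t)-\tfrac12+o_\epsilon(1)+o_n(1)\big).$$

The fraction of eigenvalues above $t$ deviates from $\sigma([t,\infty))$ by a fixed amount with probability at most $e^{-cn^2}$. For all $t$ we have $\mathbb E\det(W-t)^2\le(C+C|t|)^{2n}$.

**(A4) Rigidity** [22]. For every $\varepsilon>0$, whp each $\lambda_j(W)$ is within $n^{-2/3+\varepsilon}\min(j,n+1-j)^{-1/3}$ of the $j/n$ quantile of $\sigma$.

**(A5) Wegner and Minami estimates** [23, Theorems 1 and 2]. Let $A$ be any deterministic symmetric matrix and let $I$ be an interval. The mean number of eigenvalues of $A+W$ in $I$ is at most $Cn|I|$. The probability that there are two or more is at most $(Cn|I|)^2$. The constant is absolute.

**(A6) Dyson equation** [24, 25]. Consider a symmetric matrix with independent Gaussian entries, divided into finitely many blocks of sizes $\alpha_iN+o(N)$. Let the off-diagonal entries of block $(i,j)$ have variance $S_{ij}/N$, and let the diagonal entries have variance $O(1/N)$. Let the mean be $-\mu_iI$ on the $i$th diagonal block and zero elsewhere. The block traces of the resolvent at $i\epsilon$, divided by $N$, converge in mean to the unique solution with $\operatorname{Im}\mathsf a_i>0$ of

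$$-\alpha_i/\mathsf a_i=i\epsilon+\mu_i+\sum_jS_{ij}\mathsf a_j .$$
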